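\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\me}{\mathrm{e}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\Argmin}{Arg\,min}

\title{Cardinality-Constrained Index Tracking\\ with a Doubly Logarithmic Turnover Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Index funds limit their number of assets largely to save on trading, yet a sparse portfolio may
trade far more than the index it follows. In this paper we determine, in a worst-case model, how
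much extra trading a cardinality constraint can force. Turnover is the $l_1$ change of the weights.
Tracking error is measured by a fixed seminorm whose Rademacher averages satisfy the usual
square-root bound with constant $\kappa$, as the root mean square error does. We give a
deterministic online method that, for every sequence of index weights, holds a long-only portfolio
of at most $r$ assets, has error $O(\kappa/\sqrt r)$ at every date, and has total turnover at most
$O(\log\log r)$ times that of the index. Neither bound depends on the number of constituents.
We also construct maximum-deviation errors for which a factor of order $\log\log r$ is necessary.
More precisely, over this class of seminorms, the best error guarantee with turnover factor
$L\ge2$ is $\kappa\, r^{-1/2+\exp(-\Theta(L))}$, up to absolute constants. The lower bound is not
proved for the root mean square error, and the method is not claimed to run in polynomial time.
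For the root mean square error, a randomized variant that solves only convex programs of polynomial
size has error $O(\kappa/\sqrt r)$ and expected turnover factor $O(r^{1/4}\sqrt{\log r})$, with an
additive term of the same order.
\end{abstract}

\section{Introduction}

An index tracking portfolio is meant to reproduce the returns of a market index. Holding every
constituent achieves this but is costly, so managers usually restrict the number of assets.
Let $\Delta$ be the unit simplex in $\RR^n$, let $w\in\Delta$ be the index weights, and let
$R\in\RR^{T\times n}$ contain the returns of the constituents over $T$ periods. With index returns
$Rw$, the model of Xu, Lu and Xu \cite{XLX} reads
\begin{equation}\label{model}
\min_{x\in\Delta^u_r}\ \|R(x-w)\|^2/T,\qquad
\Delta^u_r:=\{x\in\Delta:\ \|x\|_0\le r,\ \|x\|_\infty\le u\},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $\|x\|_0$ counts nonzero entries. They motivate the
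cardinality constraint by administrative and transaction costs, and they solve \eqref{model}
locally by a projected gradient method. Transaction costs, however, arise when the index changes,
and \eqref{model} concerns a single date. Models that limit the cost of one revision appear in
\cite{BMC,CB}; see also the survey \cite{DSG}. They leave open whether an accurate sparse portfolio
can be maintained over time with about as little trading as full replication.

In this paper we study that question. Targets $w^0,w^1,\ldots\in\Delta$ are revealed one at a
time. They may be index weights or the output of any long-only strategy without a cardinality
constraint. A \emph{strategy with $r$ assets} chooses $x^k\in\Delta$ with $\|x^k\|_0\le r$ as a
function of $w^0,\ldots,w^k$. Given a seminorm $\rho$ on $\RR^n$, we say that the strategy has
\emph{error} $\epsilon$ and \emph{turnover factor} $L$ if, for every sequence of targets and every $k$,
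\[
\rho(x^k-w^k)\le\epsilon,\qquad
\sum_{j=1}^k\|x^j-x^{j-1}\|_1\le L\,V_k,\quad\text{where } V_k:=\sum_{j=1}^k\|w^j-w^{j-1}\|_1 .
\]
Every change of weights counts as turnover, so price drift is not modelled separately. The
portfolio may hold any of the $n$ assets, even one whose current target weight is zero.

Our only assumption on $\rho$ is that, for some $\kappa>0$,
\begin{equation}\label{type}
\E\,\rho\Big(\sum_{j=1}^N\xi_je_{i_j}\Big)\le\kappa\sqrt N
\qquad\forall N\ge1,\ \ i_1,\ldots,i_N\in\{1,\ldots,n\}.
\end{equation}
Here $e_i$ is the $i$th unit vector and the $\xi_j$ are independent uniform signs. The root mean
square error $\rho(z)=\|Rz\|/\sqrt T$ of \eqref{model} satisfies \eqref{type} with
$\kappa=\max_i\|Re_i\|/\sqrt T$. The maximum deviation $\rho(z)=\|Rz\|_\infty$ used in \cite{RWZ}
satisfies it with $\kappa=\sqrt{2\log(2T)}\max_{t,i}|R_{ti}|$.

At a single date, Maurey's sampling argument \cite{Pisier} gives error $2\kappa/\sqrt r$. This is
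the approximate Carath\'eodory theorem; algorithms for it are studied in \cite{CP,MPVW}. The order
cannot be improved in general: if $\rho$ is the Euclidean norm, $n=2r$ and $w$ is uniform, every
portfolio of $r$ assets has error at least $1/\sqrt{2r}$. Choosing a new portfolio whenever the
target has moved by $r^{-1/2}$ keeps the error of this order, with turnover factor $O(\sqrt r)$.
We know of no better deterministic bound in the literature that is independent of $n$ and $T$.

If the targets are fixed in advance, the coupled sampling of Keyfitz \cite{Keyfitz} gives factor
one in expectation. That guarantee fails when the targets react to the holdings, for example by
dropping exactly the sampled assets. Sampling from adaptively chosen streams is governed by the
Littlestone dimension \cite{ALLN,BY}, which \eqref{type} does not control. Gupta et al.\
\cite{GGKKS} maintain low-discrepancy signings under adaptive insertions and deletions, with a
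number of changes per update that grows linearly with the dimension. The dynamic coresets of
Henzinger and Kale \cite{HK} are designed for small update time and may change entirely at an update.

We prove the following results.
\begin{itemize}
\item[(a)] Under \eqref{type}, for every integer $L\ge1$ there is a strategy with $r$ assets,
turnover factor $L+1$ and error $O(\kappa\,r^{-1/2+(3/4)^L})$. In particular, the static error
$O(\kappa/\sqrt r)$ can be maintained with turnover factor $O(\log\log r)$. If $u\ge r^{-1/2}$ and
the targets obey the cap $u$, this can be done inside $\Delta^u_r$.
\item[(b)] For all $r$ and $L\ge1$ there is a maximum-deviation error satisfying \eqref{type},
with $n$ and $T$ very large, for which turnover factor $L$ forces error
$\Omega(\kappa\,r^{-1/2+3^{-32L-2}})$. Thus $\log\log r$ is the optimal order under \eqref{type}.
\item[(c)] The strategy in (a) is not claimed to be efficient. For the root mean square error, a
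randomized variant based on convex programs of polynomial size always has error
$O(\kappa/\sqrt r)$. Its expected turnover is $O(r^{1/4}\sqrt{\log r})\,(\E V_k+1)$, even if the
targets depend on its past random choices.
\end{itemize}

The main obstacle in (a) is the ban on short selling. When the index sells assets that the
portfolio does not own, the portfolio must sell substitutes, and it must do so without harming
its ability to follow later sales. We show that a single well-chosen sample can follow
\emph{every} sequence of sales, selling exactly the same amounts, with no accumulation of error.

Section \ref{method} presents the method and proves (a). Section \ref{lower} proves (b),
Section \ref{variant} proves (c), and Section \ref{conclude} lists what remains open.

\section{Multilevel resampling method}\label{method}

In this section we construct the strategy in (a). Dividing $\rho$ by $\kappa$, we assume
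$\kappa=1$. We write $\one$ for the all-ones vector and $m(v)=\one^Tv$ for the mass of $v$.
Inequalities between vectors and the positive part $(\cdot)_+$ are taken entrywise. Let
\[
H=\{h\in\RR^n:\ h^Tz\le\rho(z)\ \ \forall z\},
\]
so that $0\in H$ and $\rho(z)=\max_{h\in H}h^Tz$. Taking $N=1$ in \eqref{type} gives
$\rho(e_i)\le1$. Hence $H\subseteq[-1,1]^n$ and $\rho(z)\le\|z\|_1$.

Let $F$ be the smallest closed convex set that contains $H+2\cdot\one$ and is invariant under all
the maps $f\mapsto(f-t\one)_+$, $t\ge0$. The cube $[0,3]^n$ has these properties, so
$F\subseteq[0,3]^n$. Define
\[
D(z)=\max_{f\in F}f^Tz .
\]
Since $H+2\cdot\one\subseteq F$, we have
\begin{equation}\label{dominate}
\rho(z)\le D(z)\qquad\text{whenever } m(z)=0 .
\end{equation}

The method uses two subproblems. Given $v\ge0$ and an integer $N\ge1$, the \emph{sampling
subproblem} is to find $y\ge0$ such that
\begin{equation}\label{sample}
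\begin{gathered}
m(y)=m(v),\qquad \supp y\subseteq\supp v,\qquad \|y\|_0\le N,\\
y\le v+\frac{2m(v)}{N}\one,\qquad D(v-y)\le\frac{26\,m(v)}{\sqrt N}.
\end{gathered}
\end{equation}
Given $v,y\ge0$ of equal mass and $0\le v'\le v$, the \emph{selling subproblem} is to find
\begin{equation}\label{sell}
y'\in\Argmin\{D(v'-\tilde y):\ 0\le\tilde y\le y,\ m(\tilde y)=m(v')\}.
\end{equation}
Theorems \ref{thm-sell} and \ref{thm-sample} below, whose proofs do not use the method, show that
$D(v'-y')\le D(v-y)$ and that \eqref{sample} always has a solution. Solutions are selected by any
fixed rule.

The portfolio is a sum of \emph{blocks}. A block has a level, three nonnegative vectors $(a,v,y)$,
and a set of \emph{reserved} assets. It represents the part $a+v$ of the target by the holdings
$a+y$. Thus $a$ is copied and $v$ is sampled.

\bigskip
\noindent{\bf Multilevel resampling (MR) method}\\[4pt]
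Let integers $r\ge16$ and $L\ge1$ be given. Let $\nu_0$ be the largest integer with
$q:=4^{\nu_0}\le r/4$. Set $\nu_\ell=\lfloor3\nu_{\ell-1}/4\rfloor$ for $1\le\ell<L$ and $\nu_L=0$.
Let $p$ be the first index with $\nu_p=0$, and set $\mu_\ell=2^{-\nu_\ell}$, $\delta=\mu_0$ and
$K_\ell=\mu_\ell/\delta$.

To \emph{open a block of level $\ell$ from $b$}, where $b\ge0$ and $m(b)\le\mu_\ell$, proceed as
follows. Put $a_i=b_i$ if $b_i\ge1/q$ or if $i$ is reserved by an open block, and $a_i=0$
otherwise. Put $v=b-a$ and solve \eqref{sample} with $N=q\mu_\ell$ to get $y$. The new block
reserves $\{i:b_i\ge1/q\}\cup\supp y$ until it is closed.
\begin{itemize}
\item[0)] Set $z=w^0$ and $s=k=0$. Open a block of level $p$ from $z$.
\item[1)] While $\|w^k-z\|_1\ge2\delta$, perform the following pass.
\begin{itemize}
\item[1a)] Set $s\leftarrow s+1$, $z'=z+2\delta(w^k-z)/\|w^k-z\|_1$, $d=(z-z')_+$ and $g=(z'-z)_+$.
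\item[1b)] In each open block, multiply $a_i$ and $v_i$ by $1-d_i/z_i$ for all $i$ with $d_i>0$.
Replace $y$ by the solution of \eqref{sell} for the old and new $v$.
\item[1c)] Let $\ell\le p$ be the largest index such that $K_\ell$ divides $s$. If $\ell<p$, close
all blocks of level below $\ell$, and open a block of level $\ell$ from $g$ plus the sum of their
vectors $a+v$. If $\ell=p$, close all blocks and open a block of level $p$ from $z'$.
Set $z\leftarrow z'$.
\end{itemize}
\item[2)] Let $x^k$ be the sum of $a+y$ over the open blocks. Set $k\leftarrow k+1$ and go to 1).
\end{itemize}
\noindent{\bf end}

\begin{remark}\label{rem}
\begin{itemize}
\item[(i)] We have $q>r/16$, $\delta=1/\sqrt q$ and $\nu_0>\cdots>\nu_p=0$.
\item[(ii)] For $r<16$ we let the method hold one fixed asset. Its error is at most $2$, and
Theorems \ref{thm-turnover} and \ref{thm-error} hold trivially.
\item[(iii)] Step 1c) is a counter in the style of Bentley and Saxe \cite{BS}. Here the block
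masses grow like $\mu_{\ell+1}\approx\mu_\ell^{3/4}$ instead of doubling.
\end{itemize}
\end{remark}

We begin with the size of the portfolios and the amount traded.

\begin{theorem}\label{thm-turnover}
The MR method is a strategy with $r$ assets and turnover factor $L+1$. Moreover,
$\|x^k\|_\infty\le\max_{j\le k}\|w^j\|_\infty+48/r$ for all $k$.
\end{theorem}

\begin{proof}
The vector $z$ is always a convex combination of the targets seen so far. In each pass,
$0\le d\le z$ and $m(d)=m(g)=\delta$. By induction, after pass $s$ there is one block of level $p$,
and for $\ell<p$ the number of blocks of level $\ell$ is
\begin{equation}\label{count}
\big\lfloor(s\bmod K_{\ell+1})/K_\ell\big\rfloor<\mu_{\ell+1}/\mu_\ell .
\end{equation}
Call $\mu_\ell$ the nominal mass of a block of level $\ell$. If $\ell<p$ in step 1c), the blocks
being closed have total nominal mass $\mu_\ell-\delta$. Hence the new block is opened from a vector
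of mass at most $\mu_\ell$, as required. After each pass the vectors $a+v$ sum to $z$, and
$m(y)=m(v)$ in each block. Therefore $x^k\in\Delta$.

A block is closed only together with all younger blocks. It follows that every asset held is
reserved by an open block. A block of level $\ell$ reserves at most $2q\mu_\ell$ assets, and by
\eqref{count} the open blocks have total nominal mass less than $2$. Thus $\|x^k\|_0\le4q\le r$.

The vector $v$ of a new block vanishes on previously reserved assets, so each asset belongs to
$\supp y$ for at most one open block. When a block is opened, $v\le\one/q$ and $m(v)/N\le1/q$,
so \eqref{sample} gives $y\le3\cdot\one/q$. Afterwards $y$ only decreases. Hence
$x^k_i\le z_i+3/q\le z_i+48/r$.

Step 1b) sells mass exactly $\delta$. If $\ell<p$, step 1c) sells at most $\mu_\ell-\delta$ and buys
at most $\mu_\ell$. So the pass changes the portfolio by at most $2\mu_\ell$ in the $l_1$ norm, and
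this also holds for $\ell=p$ because $\mu_p=1$. Among the first $s$ passes, at most $s/K_\ell$ select
the index $\ell$. Their total turnover is thus at most $2\delta s(p+1)$. Finally, each pass reduces
the $l_1$ distance from $z$ to the current target by $2\delta$, while the arrival of $w^j$ increases
it by at most $\|w^j-w^{j-1}\|_1$. Hence $2\delta s\le V_k$ at date $k$, and $p\le L$ completes the proof.
\end{proof}

We now bound the tracking error.

\begin{theorem}\label{thm-error}
If \eqref{type} holds, the MR method has error $1360\,\kappa\,r^{-1/2+(3/4)^L}$.
\end{theorem}

\begin{proof}
Recall that $\kappa=1$. By \eqref{sample}, a block of level $\ell$ satisfies
$D(v-y)\le26\sqrt{\mu_\ell/q}$ when it is opened. By Theorem \ref{thm-sell}, this remains true until it
is closed. Using $\|z-w^k\|_1<2\delta$, \eqref{dominate} and \eqref{count}, we obtain
\begin{equation}\label{errsum}
\rho(x^k-w^k)\le\frac2{\sqrt q}+\frac{26}{\sqrt q}
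\Big(1+\sum_{\ell=0}^{p-1}\frac{\mu_{\ell+1}}{\sqrt{\mu_\ell}}\Big).
\end{equation}
If $\nu_{\ell+1}=\lfloor3\nu_\ell/4\rfloor$, the $\ell$th term of the sum is at most
$2^{1-\nu_\ell/4}$. Since $\nu_0,\ldots,\nu_{p-1}$ are distinct positive integers, these terms add up
to less than $11$. The only other possible term has $\ell=L-1$, and it equals
\[
2^{\nu_{L-1}/2}\le q^{(3/4)^{L-1}/4}\le r^{(3/4)^L}.
\]
So \eqref{errsum} is at most $340\,r^{(3/4)^L}/\sqrt q$, and $\sqrt q>\sqrt r/4$.
\end{proof}

These two theorems yield a strategy within the feasible set of \eqref{model}.

\begin{corollary}\label{cor}
Suppose that \eqref{type} holds, $r\ge4$ and $r^{-1/2}\le u\le1$. For targets with
$\|w^k\|_\infty\le u$, there is a strategy with $x^k\in\Delta^u_r$ for all $k$, error
$3000\,\kappa/\sqrt r$, and turnover factor $1+\lceil\log_{4/3}\log_2r\rceil$.
\end{corollary}

\begin{proof}
If $n\le r$, take $x^k=w^k$. Let $n>r$ and $\lambda=49/(ru)\le49/\sqrt r$. If $\lambda>1$, any fixed
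point of $\Delta^u_r$ has error at most $2\kappa\le98\kappa/\sqrt r$. Otherwise, apply the MR method with
$L=\lceil\log_{4/3}\log_2r\rceil$ to the targets $(1-\lambda)w^k+\lambda\one/n$. Their entries are at
most $u-48/r$, their turnover is at most $V_k$, and their $\rho$-distance from $w^k$ is at most
$2\lambda\kappa\le98\kappa/\sqrt r$. Since $r^{(3/4)^L}\le2$, the claim follows from Theorems
\ref{thm-turnover} and \ref{thm-error}.
\end{proof}

It remains to treat the two subproblems. The set $F$ was chosen to make the next result true.

\begin{theorem}\label{thm-sell}
Let $v,y\ge0$ have equal mass and let $0\le v'\le v$. Then \eqref{sell} has a solution $y'$, and
$D(v'-y')\le D(v-y)$.
\end{theorem}

\begin{proof}
The feasible set $Y$ of \eqref{sell} is nonempty, compact and convex. Fix $f\in F$. Build
$\tilde y\in Y$ by keeping the entries of $y$ in order of decreasing $f_i$ until the mass $m(v')$ is
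reached. Then there is $t\ge0$ such that $\tilde y_i=y_i$ when $f_i>t$ and $\tilde y_i=0$ when
$f_i<t$. With $\hat f=(f-t\one)_+\in F$, we have
\[
(f-t\one)^T\tilde y=\hat f^Ty,\qquad (f-t\one)^Tv'\le\hat f^Tv .
\]
Because $m(\tilde y)=m(v')$, it follows that
\[
f^T(v'-\tilde y)=(f-t\one)^T(v'-\tilde y)\le\hat f^T(v-y)\le D(v-y).
\]
The minimax theorem now gives
\[
\min_{\tilde y\in Y}D(v'-\tilde y)=\max_{f\in F}\min_{\tilde y\in Y}f^T(v'-\tilde y)\le D(v-y).\qedhere
\]
\end{proof}

For the sampling subproblem we must show that $F$ is not much richer than $H$, although it is built
by arbitrarily many rounds of averaging and truncation. We apply the contraction principle of
Ledoux and Talagrand \cite{LT} inside an exponential moment, an idea due to Golowich, Rakhlin and
Shamir \cite{GRS}. To avoid a loss in each round, we charge each function for the total amount that
has been subtracted from it.

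We use three standard bounded-difference inequalities \cite[Sections 3.2 and 6.1]{BLM}. Suppose
that $W$ is a function of $N$ independent random variables and changes by at most $c$ when one of
them is changed. Then, for $t>0$,
\begin{equation}\label{bd}
\operatorname{Var}W\le\frac{Nc^2}4,\qquad
\E\,\me^{W-\E W}\le\me^{Nc^2/8},\qquad
\mathbb P(W>\E W+t)\le\me^{-2t^2/(Nc^2)}.
\end{equation}

\begin{lemma}\label{lem}
For all $N$ and $i_1,\ldots,i_N$, we have
$\E\max_{f\in F}\sum_{j=1}^N\xi_jf_{i_j}\le13\sqrt N$.
\end{lemma}

\begin{proof}
Let $S(f)=N^{-1/2}\sum_j\xi_jf_{i_j}$. For $\gamma\in\{1,\frac12,\frac14,\ldots\}$, let $F_\gamma$ be
the smallest convex set that contains $H+2\cdot\one$ and is invariant under
$f\mapsto(f-\gamma\one)_+$. Then $F_\gamma\subseteq F_{\gamma/2}$. The closure of
$\bigcup_\gamma F_\gamma$ is convex and is invariant under $f\mapsto(f-t\one)_+$ for every dyadic
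$t\ge0$, hence for every $t\ge0$. So it contains $F$, and it suffices to prove
$\E\sup_{F_\gamma}S\le13$ for each $\gamma$. We do this in three steps.

Step 1). Define increasing compact sets of pairs $(f,\theta)\in[0,3]^n\times[0,\infty)$ by
\[
P_0=(H+2\cdot\one)\times\{0\},\qquad P_{k+1}=\conv\big(P_0\cup\tau(P_k)\big),
\]
where $\tau(f,\theta)=((f-\gamma\one)_+,\theta+\gamma)$. Let $G$ be the set of all $f$ for which
some $(f,\theta)\in\bigcup_kP_k$ satisfies $\theta+\max_if_i\le3$. The set $G$ is convex and contains
$H+2\cdot\one$. It contains $0$, since $2/\gamma$ applications of $\tau$ take $(2\cdot\one,0)$ to
$(0,2)$. It is also invariant under $f\mapsto(f-\gamma\one)_+$. Indeed, if $\max_if_i\ge\gamma$, then
$\tau$ preserves $\theta+\max_if_i$, and otherwise $(f-\gamma\one)_+=0$. Thus $F_\gamma\subseteq G$. Put
\[
X_k=\max_{(f,\theta)\in P_k}\{S(f)-\theta\},\qquad
Y_k=\max_{(f,\theta)\in\tau(P_k)}\{S(f)-\theta\}.
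\]
Then $X_k$ is nondecreasing in $k$, $X_{k+1}=\max\{X_0,Y_k\}$, and
$\sup_{F_\gamma}S\le3+\sup_kX_k$. By Jensen's inequality and monotone convergence, it is enough to
show that $\E\,\me^{X_k}\le\me^{10}$ for all $k$.

Step 2). We claim that
\begin{equation}\label{contract}
\E\,\me^{Y_k}\le\me^{-\gamma}\,\E\,\me^{X_k}.
\end{equation}
In the expression $Y_k+\gamma=\max_{P_k}\{S((f-\gamma\one)_+)-\theta\}$, replace $(f_{i_j}-\gamma)_+$ by
$f_{i_j}$ for one $j$ at a time. We check that no replacement decreases the exponential moment.
Condition on all signs except $\xi_j$. Each element of $P_k$ then determines a factor $A>0$ that does
not involve $\xi_j$, and numbers $\sigma=f_{i_j}/\sqrt N$ and $\sigma'=(f_{i_j}-\gamma)_+/\sqrt N$.
We need $\alpha'+\beta'\le\alpha+\beta$, where
\[
\alpha=\max A\me^{\sigma},\quad\beta=\max A\me^{-\sigma},\quad
\alpha'=\max A\me^{\sigma'},\quad\beta'=\max A\me^{-\sigma'} .
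\]
Since $0\le\sigma'\le\sigma$, we have $\alpha',\beta'\le\alpha$. If $\alpha'$ and $\beta'$ are attained
at elements labelled $1$ and $2$, then
\[
\alpha'\beta'=A_1A_2\,\me^{\sigma_1'-\sigma_2'}\le A_1A_2\,\me^{|\sigma_1-\sigma_2|}\le\alpha\beta .
\]
Hence $0\le(\alpha-\alpha')(\alpha-\beta')\le\alpha(\alpha+\beta-\alpha'-\beta')$, which proves
\eqref{contract}.

Step 3). Let $Z=S(\one)$. The vectors in $H+2\cdot\one$ have entries at least $1\ge\gamma$, so $\tau$
only shifts them. As $P_0\subseteq P_k$, this gives $Y_k\ge X_0-\gamma(1+Z)$. Therefore
\[
\me^{X_{k+1}}=\me^{Y_k}+\big(\me^{X_0}-\me^{Y_k}\big)_+
\le\me^{Y_k}+\gamma(1+Z)_+\,\me^{X_0}\le\me^{Y_k}+\gamma\,\me^{X_0+Z}.
\]
Both $X_0$ and $X_0+Z$ have mean at most $1$ by \eqref{type}, and they change by at most $8/\sqrt N$
when one sign is flipped. By \eqref{bd}, both have exponential moment at most $\me^9$. Combining this
with \eqref{contract} and $\me^{-\gamma}\le1-\gamma/2$, we get
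\[
\E\,\me^{X_{k+1}}\le(1-\gamma/2)\,\E\,\me^{X_k}+\gamma\,\me^9 .
\]
By induction, $\E\,\me^{X_k}\le2\me^9\le\me^{10}$.
\end{proof}

\begin{theorem}\label{thm-sample}
For every $v\ge0$ and $N\ge1$, the system \eqref{sample} has a solution.
\end{theorem}

\begin{proof}
Let $m=m(v)$. If $m=0$, take $y=0$. Otherwise, cut $[0,m)$ into consecutive intervals of lengths
$v_1,\ldots,v_n$, and also into $N$ equal strata. Draw a uniform point from each stratum,
independently, and let $I_j$ be the index of the interval containing the $j$th point. Set
$y=(m/N)\sum_je_{I_j}$. The $i$th interval meets at most $v_iN/m+2$ strata, so every outcome satisfies
the first four conditions in \eqref{sample}. Moreover, $\E y=v$. Let $(I_j')$ be an independent copy
of $(I_j)$. Jensen's inequality, symmetry and Lemma \ref{lem} give
\[
\E D(v-y)\le\frac mN\,\E\max_{f\in F}\sum_j(f_{I_j'}-f_{I_j})
=\frac mN\,\E\max_{f\in F}\sum_j\xi_j(f_{I_j'}-f_{I_j})\le\frac{26\,m}{\sqrt N}.
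\]
Hence some outcome satisfies the last condition as well.
\end{proof}

\begin{remark}
Theorems \ref{thm-sell} and \ref{thm-sample} strengthen Maurey's theorem. Under \eqref{type}, every
$v^0\in\Delta$ has an approximation $y^0\in\Delta$ with at most $r$ assets and the following property.
For any sequence $v^0\ge v^1\ge\cdots\ge0$, one can choose online $y^0\ge y^1\ge\cdots\ge0$ such that
$m(y^k)=m(v^k)$ and $\rho(y^k-v^k)\le26\kappa/\sqrt r$ for all $k$.
\end{remark}

\section{Lower bound on turnover}\label{lower}

In this section we show that the repeated resampling in the MR method cannot be avoided under
\eqref{type}. For a set $S$ of assets, write $z(S)=\sum_{i\in S}z_i$. We use Dudley's bound for
classes of finite Vapnik--Chervonenkis (VC) dimension; see \cite[Section 8.3]{Ver}. There is an
absolute constant $C_0$ such that every family $\mathcal S$ of VC dimension at most $d$, where
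$d\ge1$, satisfies
\begin{equation}\label{vc}
\E\max_{S\in\mathcal S}\Big|\sum_{j:\,i_j\in S}\xi_j\Big|\le C_0\sqrt{dN}
\qquad\forall\, i_1,\ldots,i_N .
\end{equation}

\begin{theorem}\label{thm-lower}
There is an absolute constant $c>0$ with the following property. For every integer $r\ge1$ and every
real $L\ge1$, there are $n$, $T$ and $R\in\RR^{T\times n}$ such that $\rho(z)=\|Rz\|_\infty$ satisfies
\eqref{type} with $\kappa=1$, and every strategy with $r$ assets and turnover factor $L$ incurs, for
some targets and at some date, an error of at least
\[
c\,r^{-1/2+3^{-32L-2}} .
\]
\end{theorem}

\begin{proof}
Let $p=\lfloor32L\rfloor+1$ and $B=\lfloor r^{3^{-p}}\rfloor$. Since $\sqrt{2B}\ge r^{3^{-32L-2}}$, it
suffices to force an error of order $\sqrt{B/r}$.

If $B=1$, take $n=2r$ and $\rho(z)=\|z\|_1/\sqrt n$. This is a maximum deviation over sign vectors,
and it satisfies \eqref{type} with $\kappa=1$ because $\rho(z)\le\|z\|$. For the uniform target, every
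portfolio of $r$ assets has error at least $1/\sqrt{2r}$.

From now on let $B\ge2$. For $0\le\ell\le p$ put $\mu_\ell=B^{-(3^\ell-1)/2}$, and for $1\le\ell\le p$ put
\[
q_\ell=\mu_{\ell-1}/\mu_\ell=B^{3^{\ell-1}}=B/\mu_{\ell-1}^2,\qquad d_\ell=\lceil2r/q_\ell\rceil .
\]
From $B^{3^p}\le r$ we get $2\le q_\ell\le r^{1/3}$ and
\begin{equation}\label{params}
r^{2/3}\le d_\ell\le\min\{r,\,3r/q_\ell\},\qquad p\le r^{1/3},\qquad\sqrt{B/r}\le\mu_p .
\end{equation}
Let $K=1/\mu_p$ and $M=16rK$, and write $[t]=\{1,\ldots,t\}$. Split the dates $[K]$ into consecutive
intervals of length $K\mu_\ell$, called \emph{$\ell$-windows}. Each $(\ell-1)$-window consists of
$q_\ell$ of the $\ell$-windows. Let $t_W$ denote the last date of a window $W$.

Step 1): the market. A \emph{history} is a sequence $\pi=(\pi_1,\ldots,\pi_K)$ in which $\pi_t$ is a
linear order of $[t]\times[M]$. The assets are cash and all tuples
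\[
a_\pi(t,j)=(\pi_1,\ldots,\pi_{t-1};j),\qquad t\in[K],\ j\in[M].
\]
We call $t$ the date of this asset. Let $P(\pi,t)=a_\pi([t]\times[M])$. Let $S_\ell(\pi)$ contain, for
each $\ell$-window $W$, the images under $a_\pi$ of the first $d_\ell$ elements of $W\times[M]$ in the
order $\pi_{t_W}$. Define
\[
\rho_0(z)=\max\Big\{\max_{\pi,t}|z(P(\pi,t))|,\ \max_{\pi,\,1\le\ell\le p}
\frac{|z(S_\ell(\pi))|}{\sqrt{d_\ell}}\Big\}.
\]

Step 2): condition \eqref{type}. Suppose that two assets lie in a common set $P(\pi,t)$, and that the
date of the first is at most that of the second. Then every set $P(\pi',t')$ containing the second
also contains the first. So the sets $P(\pi,t)$ have VC dimension at most $1$.

Next, let $A$ be a nonempty set shattered by $\{S_\ell(\pi)\}_\pi$. Then $A\subseteq S_\ell(\pi)$ for some
$\pi$. Let $a\in A$ have the latest date $t$. If $a\in S_\ell(\pi')$, then $\pi'$ and $\pi$ agree in their
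first $t-1$ entries, so $S_\ell(\pi')$ and $S_\ell(\pi)$ agree on all windows that end before $t$. An
element of $A$ dated in such a window could therefore not be excluded while $a$ is included. Hence all
of $A$ is dated in one window, and $|A|\le d_\ell$.

Fix $i_1,\ldots,i_N$, and let $U_\ell$ be the maximum in \eqref{vc} for the family
$\{S_\ell(\pi)\}_\pi$. Then $\E U_\ell\le C_0\sqrt{d_\ell N}$, and $\operatorname{Var}U_\ell\le N$ by
\eqref{bd}. Using \eqref{params}, we obtain
\[
\E\max_\ell\frac{U_\ell}{\sqrt{d_\ell}}\le C_0\sqrt N+\sum_{\ell=1}^p\sqrt{N/d_\ell}\le(C_0+1)\sqrt N .
\]
So $\rho=\rho_0/(2C_0+1)$ satisfies \eqref{type} with $\kappa=1$, and it has the form $\|Rz\|_\infty$.

Step 3): the targets. Fix a strategy with $r$ assets, and let $w^0$ be all cash. For
$t=1,\ldots,K$, let $w^t$ put weight $1/(KM)$ on each asset of $P(\pi,t)$ and the rest in cash. This
uses only $\pi_1,\ldots,\pi_{t-1}$. After $x^t$ is chosen, let $\pi_t$ order $[t]\times[M]$ by decreasing
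weight of the corresponding assets in $x^t$. This defines $\pi$ and the targets, and $V_K=2$.

Suppose that $\rho_0(x^t-w^t)\le\epsilon:=\sqrt{B/r}/28$ for all $t\le K$. By \eqref{params},
\begin{equation}\label{small}
\epsilon\le\frac{\mu_p}4,\qquad
\epsilon\sqrt{d_\ell}\le\frac{\sqrt3\,\mu_{\ell-1}}{28}\le\frac{\mu_{\ell-1}}{16},\qquad
w^t(S_\ell(\pi))\le\frac{Kr}{KM}\le\frac{\mu_{\ell-1}}{16}.
\end{equation}
We show that the strategy then has turnover at least $p/16>2L$, which proves the theorem.

Step 4): each level forces trading. Fix $\ell\in[p]$ and an $(\ell-1)$-window with last date $t$.
For each $\ell$-window $W$ inside it, let
\[
A_W=a_\pi(W\times[M]),\qquad S_W=S_\ell(\pi)\cap A_W,\qquad
\eta_W=\sum_{i\in A_W}|x^t_i-x^{t_W}_i| .
\]
The set $A_W$ is one of the sets $P(\pi,\cdot)$ or the difference of two nested ones. Hence
$x^t(A_W)\ge\mu_\ell-2\epsilon\ge\mu_\ell/2$. Call $W$ \emph{thin} if $J_W=A_W\cap\supp x^t$ has at most
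$d_\ell$ elements. At most $r/d_\ell\le q_\ell/2$ of the windows are not thin, so the thin ones carry
total weight at least $q_\ell\mu_\ell/4=\mu_{\ell-1}/4$ in $x^t$.

By the choice of $\pi$, the set $S_W$ consists of $d_\ell$ heaviest assets of $A_W$ in $x^{t_W}$. For thin
$W$ this gives
\[
x^t(S_W)\ge x^{t_W}(S_W)-\eta_W\ge x^{t_W}(J_W)-\eta_W\ge x^t(A_W)-2\eta_W .
\]
Summing over the thin windows and using \eqref{small}, we find
\[
\frac{\mu_{\ell-1}}4-2\sum_W\eta_W\le x^t(S_\ell(\pi))
\le w^t(S_\ell(\pi))+\epsilon\sqrt{d_\ell}\le\frac{\mu_{\ell-1}}8 .
\]
Thus $\sum_W\eta_W\ge\mu_{\ell-1}/16$. There are $1/\mu_{\ell-1}$ windows of level $\ell-1$, so the sum of
$\eta_W$ over all windows of all levels $1,\ldots,p$ is at least $p/16$.

Finally, consider an asset $i\in P(\pi,K)$, and let $t_p\le\cdots\le t_0$ be the last dates of the
windows containing its date. It contributes $\sum_{\ell=1}^p|x_i^{t_{\ell-1}}-x_i^{t_\ell}|$ to this sum,
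which is at most $\sum_{t=1}^K|x^t_i-x^{t-1}_i|$. Hence $\sum_{t=1}^K\|x^t-x^{t-1}\|_1\ge p/16$.
\end{proof}

If error $C\kappa/\sqrt r$ is to hold for all seminorms satisfying \eqref{type}, with $C$ fixed,
Theorem \ref{thm-lower} requires $r^{3^{-32L-2}}\le C/c$. This means $L=\Omega(\log\log r)$, matching
Corollary \ref{cor}.

\section{A variant based on convex programming}\label{variant}

We do not know how to evaluate $D$ efficiently. In this section we use Theorem \ref{thm-sell} only
to guarantee that some explicit convex programs are feasible. We move between their solutions by
entropy minimization, a standard device for limiting movement in online problems (see, for example,
\cite{BBLS}). The programs are assumed to be solved exactly.

\begin{theorem}\label{thm-variant}
Let $\rho(z)=\|Rz\|/\sqrt T$, $\kappa=\max_i\rho(e_i)>0$ and $r\ge16$. There is a randomized strategy
with $r$ assets that always has error $O(\kappa/\sqrt r)$ and satisfies
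\[
\E\sum_{j=1}^k\|x^j-x^{j-1}\|_1\le O\big(r^{1/4}\sqrt{\log r}\big)\,(\E V_k+1)\qquad\forall k,
\]
even if each target depends on all earlier random choices. At each date it solves an expected
polynomial number of convex programs of size polynomial in $n$, $r$ and $T$, each with an entropy
objective and with linear and second-order cone constraints.
\end{theorem}

\begin{proof}
Let $\kappa=1$. We modify the MR method with $L=\lceil\log_{4/3}\log_2r\rceil$. For this $L$,
$\nu_{\ell+1}=\lfloor3\nu_\ell/4\rfloor$ for all $\ell<p$. Put $K=K_{p+1}=K_p=\sqrt q$.

When a block of level $\ell$ is opened, draw its sample $y^0$ at random as in the proof of Theorem
\ref{thm-sample}, and set
\[
\beta_\ell=\big(26+3\sqrt{\nu_\ell+2}\big)\sqrt{\mu_\ell/q}.
\]
Let $v^0\ge v^1\ge\cdots$ be the successive values of its vector $v$, and assume $m=m(v^0)>0$, since
otherwise there is nothing to do. The block lives for at most $K_{\ell+1}\le K$ passes. A \emph{plan}
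is a tuple $h=(h^1,\ldots,h^{K+1})$ of nonnegative vectors with sum $y^0$. Put
$y^i(h)=y^0-h^1-\cdots-h^i$, and let $C_j$ be the set of plans with
\[
m(y^i(h))=m(v^i),\qquad\rho(y^i(h)-v^i)\le\beta_\ell,\qquad i=0,\ldots,j .
\]
After $j\ge0$ passes the block holds $y=y^j(h_j)$, where $h_j$ minimizes
$\phi(h)=\sum_{i,l}h^i_l\log h^i_l$ over $C_j$. An \emph{epoch} begins whenever a block of level $p$ is
opened. If some $C_j$ is empty, the epoch \emph{fails}: we close all blocks, reset $s=0$, and open a
block of level $p$ from the updated $z$.

Since $0\le y\le y^0$ in every block, the proof of Theorem \ref{thm-turnover} still gives
$x^k\in\Delta$ and $\|x^k\|_0\le r$. The proof of Theorem \ref{thm-error}, with $\beta_\ell$ as the error
of a block, gives error $O(1/\sqrt r)$, because $\sum_{\nu\ge1}\sqrt{\nu+2}\,2^{-\nu/4}<\infty$.

Changing one draw changes $D(v^0-y^0)$ by at most $3m/N$. By \eqref{bd}, conditionally on the past,
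$D(v^0-y^0)>\beta_\ell$ has probability at most $\me^{-2\nu_\ell-4}$. If this event does not occur,
Theorem \ref{thm-sell} and \eqref{dominate} show that every $C_j$ is nonempty, whatever the targets do.
An epoch opens at most $2^{\nu_\ell}$ blocks of level $\ell$, so it fails with conditional probability at
most $\sum_{\nu\ge0}2^\nu\me^{-2\nu-4}<1/2$. An epoch that ends without failing has $K$ passes, and
there are at most $V_k/(2\delta)=KV_k/2$ passes up to date $k$. So at most $V_k/2+1$ of the epochs begun
by date $k$ have not failed. The expected number of epochs begun is therefore at most $\E V_k+2$.

It remains to bound the turnover of one epoch. On the set of plans, $\phi$ varies by at most
$m\log(K+1)$, and by Pinsker's inequality it is $(1/m)$-strongly convex in the $l_1$ norm. Since
$C_j\subseteq C_{j-1}$,
\[
\|h_j-h_{j-1}\|_1^2\le2m\big(\phi(h_j)-\phi(h_{j-1})\big).
\]
The Cauchy--Schwarz inequality then gives
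$\sum_j\|h_j-h_{j-1}\|_1\le\mu_\ell\sqrt{2K_{\ell+1}\log(K+1)}$ over the life of the block. Also,
\[
\|y^j(h_j)-y^{j-1}(h_{j-1})\|_1\le m(v^{j-1}-v^j)+\|h_j-h_{j-1}\|_1 .
\]
The first term is what the MR method trades. Hence an epoch, including the rebuild that ends it,
has turnover at most
\[
2(p+2)+\sum_{\ell=0}^p\sqrt{2K_{\ell+1}\log(K+1)}=O\big(\sqrt{K\log(K+1)}\big).
\]
Here we used that $K_0,\ldots,K_p$ are distinct powers of two. As $K\le\sqrt r$, the result follows.
\end{proof}

\section{Concluding remarks}\label{conclude}

We studied long-only tracking of a changing index with at most $r$ assets. For every seminorm
satisfying \eqref{type}, the static error $O(\kappa/\sqrt r)$ can be kept at all dates,
deterministically, with total turnover $O(\log\log r)$ times that of full replication. Some
maximum-deviation errors require a factor of this order. The extra trading is caused by purchases,
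since any sequence of sales can be followed with factor one.

Two questions remain open for the quadratic model \eqref{model}. The first is whether a constant
turnover factor suffices; Theorem \ref{thm-lower} shows that a proof would have to use more than
\eqref{type}. The second is how close a polynomial-time method can come to the factor
$O(\log\log r)$ when the targets react to the portfolio.

\begin{thebibliography}{99}

\bibitem{ALLN} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of
large numbers and optimal regret in online classification. \emph{STOC}, 2021. arXiv:2101.09054.

\bibitem{BMC} J. E. Beasley, N. Meade and T.-J. Chang. An evolutionary heuristic for the index tracking
problem. \emph{European J. Oper. Res.}, 148:621--643, 2003.

\bibitem{BY} O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. \emph{PODS}, 2020.

\bibitem{BS} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic
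transformation. \emph{J. Algorithms}, 1:301--358, 1980.

\bibitem{BBLS} S. Bhattacharya, N. Buchbinder, R. Levin and T. Saranurak. Chasing positive bodies.
\emph{FOCS}, 2023.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford
University Press, 2013.

\bibitem{CB} N. A. Canakgoz and J. E. Beasley. Mixed-integer programming approaches for index tracking
and enhanced indexation. \emph{European J. Oper. Res.}, 196:384--399, 2009.

\bibitem{CP} C. W. Combettes and S. Pokutta. Revisiting the approximate Carath\'eodory problem via the
Frank--Wolfe algorithm. arXiv:1911.04415.

\bibitem{DSG} V. Dhingra, A. Sharma and A. Goel. A comprehensive review and analysis of different
modeling approaches for financial index tracking problem. arXiv:2601.03927.

\bibitem{GRS} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural
networks. \emph{COLT}, 2018. arXiv:1712.06541.

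\bibitem{GGKKS} A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar and S. Singla. Online discrepancy
with recourse for vectors and graphs. \emph{SODA}, 2022. arXiv:2111.06308.

\bibitem{HK} M. Henzinger and S. Kale. Fully-dynamic coresets. \emph{ESA}, 2020. arXiv:2004.14891.

\bibitem{Keyfitz} N. Keyfitz. Sampling with probabilities proportional to size: adjustment for changes
in the probabilities. \emph{J. Amer. Statist. Assoc.}, 46:105--109, 1951.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{MPVW} V. Mirrokni, R. Paes Leme, A. Vladu and S. C.-w. Wong. Tight bounds for approximate
Carath\'eodory and beyond. \emph{ICML}, 2017. arXiv:1512.08602.

\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire
d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, 1981.

\bibitem{RWZ} M. Rudolf, H.-J. Wolter and H. Zimmermann. A linear model for tracking error minimization.
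\emph{J. Banking Finance}, 23:85--103, 1999.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{XLX} F. Xu, Z. Lu and Z. Xu. An efficient optimization approach for a cardinality-constrained
index tracking problem. \emph{Optim. Methods Softw.}, 31:258--271, 2016.

\end{thebibliography}

\end{document}
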